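# COMPLEXITY OF NEWTON'S METHOD FOR STRONGLY CONVEX PROBLEMS WITH LINEAR AND SEMIALGEBRAIC CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We obtain iteration bounds for Newton's method, safeguarded by a gradient projection step, that do not deteriorate as the solution approaches degeneracy. The objective is strongly convex with condition number $\kappa$ and has a Lipschitz Hessian. On every closed convex semialgebraic set the error is reduced by a factor $\epsilon$ in $O(\kappa\log(2\kappa)+\log\log(1/\epsilon))$ iterations, after an initial phase that is absent for quadratic objectives. The constant depends only on the dimension and on the number and degrees of the defining polynomials. For products of semidefinite and second order cones it is nearly linear in the rank. For quadratic programs with an integer constraint matrix, the method terminates in a number of iterations polynomial in the dimensions, in $\kappa$, and in the logarithm of the largest subdeterminant. On arbitrary polyhedra it can take exponentially many iterations, even if $\kappa=2$. No strict complementarity or linear independence is assumed.

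*Key words:* Newton's method, gradient projection, trust region, convex constraints, degeneracy, identification of active constraints, semismoothness, semidefinite cone, strongly polynomial algorithms.

## 1. Introduction

A Newton method for the problem

$$\min\{f(x):x\in\Omega\},\tag{1.1}$$

where $\Omega\subset\mathbb R^n$ is nonempty, closed and convex, usually combines two steps. A gradient projection step produces the Cauchy point, which guarantees convergence and predicts the constraints that matter. A second step solves a linear system built from this prediction.

Burke, Moré and Toraldo (1990) analyzed such methods in a trust region framework. They proved global convergence for general $\Omega$. For polyhedral $\Omega$ they proved that the constraints active at a nondegenerate limit are found after finitely many iterations, and deduced superlinear convergence under a second order condition. Their analysis does not say how long one must wait for fast convergence, or what happens when $\Omega$ is curved.

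Later work settled much of the asymptotic behavior. Lin and Moré (1999) removed the nondegeneracy assumption for polyhedra. The semismooth Newton method of Qi and Sun (1993) applies to the semidefinite cone by a theorem of Sun and Sun (2002), and to all semialgebraic convex sets by a theorem of Bolte, Daniilidis and Lewis (2009). Ouyang and Milzarek (2021) analyze a trust region version.

These rates hold in a neighborhood of the solution, and the neighborhood shrinks to a point as a nonzero multiplier, slack or eigenvalue tends to zero. Bounds on the identification time, such as those of Nutini, Schmidt and Hare (2019) and Bomze, Rinaldi and Zeffiro (2020), deteriorate for the same reason. For a nearly degenerate problem, the theory therefore allows an arbitrarily long period of linear convergence.

We prove that there is no such period. Throughout the paper $f$ is twice continuously differentiable near $\Omega$, and

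$$\mu I\preceq\nabla^2f(x)\preceq LI,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|,\qquad x,y\in\Omega,\tag{1.2}$$

with $\mu>0$. We set $\kappa=L/\mu$, denote the solution by $x^*$, and measure the error by

$$e(x)=\bigl(2[f(x)-f(x^*)]/\mu\bigr)^{1/2},\qquad e_k=e(x_k).$$

Section 2 introduces the property of $\Omega$ on which the analysis rests. The projection into $\Omega$ may be badly approximated by its linearization at arbitrarily small distances from a given point. We require that this happen only near a bounded number of distances, the *critical scales*. Section 3 describes the method, and Section 4 bounds the number of iterations in terms of the number of critical scales, without regard to their size.

The main result is in Section 5. Theorem 5.1 shows that the number of critical scales is bounded in every semialgebraic family of convex sets. Consequently, if $\Omega$ is described by $m$ polynomial inequalities of degree at most $d$, then $e_k\le\epsilon e_0$ after

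$$2\kappa\log_+(Me_0/L)+c(n,m,d)\bigl(\kappa\log(2\kappa)+\log\log(1/\epsilon)\bigr)\tag{1.3}$$

iterations, where $\log_+t=\log\max\{t,1\}$. The constant does not depend on the coefficients of the polynomials or on the position of $x^*$. Renegar (1992) obtained a data-independent $\log\log$ bound for solving real algebraic formulas by elimination. The bound (1.3) concerns the ordinary Newton iteration, and $f$ need not be algebraic.

We do not compute $c(n,m,d)$, but Sections 6 and 7 give polynomial bounds for the most common constraints. For a product of semidefinite and second order cones of total rank $q$, the second term in (1.3) can be replaced by

$$O\bigl(q\kappa\log(2q\kappa)+q\log\log(1/\epsilon)\bigr).$$

For a polyhedron whose $m\times n$ constraint matrix is integer, with subdeterminants at most $\Theta$, all but

$$O\bigl((m+n)\kappa\log((m+n)\Theta\kappa)\bigr)\tag{1.4}$$

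iterations satisfy a quadratic convergence inequality whose constant depends only on (1.2). For quadratic programs (1.4) bounds the total number of iterations, and the same bound holds for the classical combination of gradient projection and minimization on a face.

The bound (1.4) is an analogue of the theorem of Ye (2011) that policy iteration is strongly polynomial for a fixed discount factor, and our counting arguments follow his idea that linear convergence permanently disposes of one quantity after another. Granot and Skorin-Kapov (1990), extending Tardos (1986), designed a quadratic programming algorithm whose operation count is independent of the right-hand side and the linear term, but depends on the encoding length of the Hessian. Here the Hessian enters only through $\kappa$. At the cost of a factor $n$, we may also measure $\kappa$ after an arbitrary diagonal scaling. This extends the strongly polynomial operation count of Végh (2016) for separable quadratic flow problems to Hessians that are comparable to a diagonal matrix.

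Section 8 shows that the restriction on the constraint matrix is needed. There are polytopes with $2n$ inequalities on which the method takes a number of iterations of order at least $\kappa2^n$. An exponential lower bound also holds for every method that uses our Cauchy point and keeps the constraints active there, which is the requirement imposed by Burke, Moré and Toraldo.

Strong convexity is a real restriction, and those authors did not need it. Polynomial bounds should not be expected for general nonconvex $f$, since computing a stationary point of an indefinite quadratic on a box is CLS-complete (Fearnley, Goldberg, Hollender and Savani, 2024). All our bounds assume exact arithmetic and exact projections.

## 2. Projections and critical scales

Let $P$ be the Euclidean projection into $\Omega$. It is monotone and nonexpansive, and it is characterized by

$$\langle z-P(z),y-P(z)\rangle\le0,\qquad y\in\Omega.\tag{2.1}$$

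The *generalized Jacobian* $\partial P(z)$ is the convex hull of the limits of $P'(z_i)$, where $z_i\to z$ through points of differentiability. It is nonempty, its graph is closed, and its elements have norm at most one.

The accuracy of a Newton step is governed by the *defect*

$$D(z,r)=\max\{\|P(z+w)-P(z)-Vw\|:\ \|w\|\le r,\ V\in\partial P(z+w)\}.$$

Semismoothness of $P$ at $z$ implies that $D(z,r)=o(r)$ as $r\to0$. This estimate cannot be uniform in $z$.

**Example.** Let $\Omega=[0,\infty)$ and $z>0$. Then $D(z,r)=0$ for $r<z$, and $D(z,r)=z$ for $r\ge z$. Thus $D(z,r)/r=1$ at $r=z$, however small $z$ may be. On the other hand, this ratio is small whenever $r$ is much smaller or much larger than $z$.

The following definition keeps the second feature of the example.

**Definition.** Let $K\ge1$, $C\ge2$ and $0<\gamma\le1$. The set $\Omega$ has *type* $(K,C,\gamma)$ if for each $z\in\mathbb R^n$ there is a set $S$ of at most $K$ positive numbers such that

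$$D(z,r)\le Cr\max_{s\in S}\min\{r/s,\,s/r\}^\gamma,\qquad r>0.\tag{2.2}$$

The elements of $S$ are *critical scales* at $z$. A maximum over the empty set is zero.

The principle that an object looks conical at all but a bounded number of scales is familiar in geometric analysis; see Cheeger and Naber (2013). For a $\log\log$ bound we also need the power decay in (2.2).

For a polyhedron the defect has a simple description. Given a nonempty face $F$, let $N(F)$ be the normal cone at points of its relative interior. Let $P_F$ be the projection into the affine hull of $F$, and let $V_F$ be the linear part of $P_F$. The polyhedra $F+N(F)$ cover $\mathbb R^n$ and have nonempty interior, and $P=P_F$ on $F+N(F)$; see Robinson (1992). Hence

$$\partial P(z)=\operatorname{conv}\{V_F:z\in F+N(F)\}.\tag{2.3}$$

Define $R_F(z)=\|P_F(z)-P(z)\|$. If $x=P(z)$, then $P_F(z)-x$ is the sum of the orthogonal vectors $P_F(x)-x$ and $V_F(z-x)$, so that

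$$R_F(z)^2=\operatorname{dist}(x,\operatorname{aff}F)^2+\|V_F(z-x)\|^2.\tag{2.4}$$

**Lemma 2.1.** *If $\Omega$ is polyhedral, then for all $z$ and $r\ge0$ there is a face $F$ with $D(z,r)\le R_F(z)\le2r$.*

**Proof.** By (2.3), the maximum that defines $D(z,r)$ is attained with $V=V_F$ and $z+w\in F+N(F)$ for some $F$. For this pair,

$$P(z+w)-P(z)-V_Fw=P_F(z)-P(z),$$

and the left side has norm at most $2\|w\|$. □

## 3. Newton methods

Set $\alpha=1/L$. The point $z^*=x^*-\alpha\nabla f(x^*)$ satisfies $P(z^*)=x^*$, and is therefore a zero of Robinson's normal map

$$\Phi(z)=z-P(z)+\alpha\nabla f(P(z)).$$

Given $x_k\in\Omega$, the *Cauchy point* $x_k^C$ is defined by

$$z_k=x_k-\alpha\nabla f(x_k),\qquad x_k^C=P(z_k).$$

Choose any $V_k\in\partial P(z_k)$, and define the *Newton point* $x_k^N$ by

$$J_k=I-\bigl(I-\alpha\nabla^2f(x_k^C)\bigr)V_k,\qquad z_k^N=z_k-J_k^{-1}\Phi(z_k),\qquad x_k^N=P(z_k^N).$$

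Since $\|I-\alpha\nabla^2f(x_k^C)\|\le1-1/\kappa$, the matrix $J_k$ is nonsingular and $\|J_k^{-1}\|\le\kappa$. This is the usual semismooth Newton step for $\Phi$; see Han and Sun (1997) and Ouyang and Milzarek (2021).

By a *Newton method* we mean any sequence in $\Omega$ such that

$$f(x_{k+1})\le\min\{f(x_k^C),f(x_k^N)\}.\tag{3.1}$$

The simplest choice is the better of the two points. An iteration then requires two projections, one generalized Jacobian, and one linear system. This is an instance of the trust region method of Burke, Moré and Toraldo with the model $f(x_k+w)-f(x_k)$, provided that the initial trust region bound is so large that it is never active.

If $\Omega$ is polyhedral, the *standard choice* is $V_k=V_F$, where $F$ is the smallest face containing $x_k^C$. Suppose also that $f$ is quadratic, and put $\hat x=x_k^C+V_F(z_k^N-z_k)$. The Newton equation becomes

$$z_k^N=\hat x-\alpha\nabla f(\hat x).\tag{3.2}$$

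Since $V_F(z_k-x_k^C)=0$, we have $V_F(z_k^N-\hat x)=0$. Thus $\hat x$ minimizes $f$ on the affine hull of $F$.

The next lemma collects standard consequences of (1.2).

**Lemma 3.1.** *Let $x\in\Omega$ and $z\in\mathbb R^n$.*

(a) $\|x-\alpha\nabla f(x)-z^*\|\le\|x-x^*\|\le e(x)$.

(b) $e(P(z))\le\kappa^{1/2}\|z-z^*\|$.

(c) $e(P(x-\alpha\nabla f(x)))\le\exp(-1/(2\kappa))\,e(x)$.

**Proof.** The first inequality in (a) holds because $\|I-\alpha\nabla^2f\|\le1$ on $\Omega$. The second follows from strong convexity and the optimality of $x^*$.

For (b), put $y=P(z)$, $v=z-y$ and $v^*=z^*-x^*=-\alpha\nabla f(x^*)$. By (2.1), $\langle v,y-x^*\rangle\ge0$. Hence

$$f(y)-f(x^*)\le L\bigl(\langle v-v^*,y-x^*\rangle+\tfrac12\|y-x^*\|^2\bigr)\le\tfrac12L\|z-z^*\|^2.$$

For (c), note that $x^C=P(x-\alpha\nabla f(x))$ minimizes

$$f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12L\|y-x\|^2$$

over $y\in\Omega$. This function lies between $f(y)$ and $f(y)+\frac12(L-\mu)\|y-x\|^2$. Take $y=x+t(x^*-x)$ with $t=1/\kappa$. Since $(L-\mu)t^2=\mu t(1-t)$, strong convexity gives $f(x^C)\le(1-t)f(x)+tf(x^*)$. □

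**Lemma 3.2.** *Every Newton method satisfies*

$$e_{k+1}\le\exp(-1/(2\kappa))\,e_k\tag{3.3}$$

*and*

$$e_{k+1}\le\kappa^{3/2}\Bigl(D(z^*,e_k)+\frac M{2L}e_k^2\Bigr).\tag{3.4}$$

**Proof.** Inequality (3.3) follows from Lemma 3.1(c). For (3.4), put $w=z_k-z^*$, $d=x_k^C-x^*$ and $H=\nabla^2f(x_k^C)$. Then $\|d\|\le\|w\|\le e_k$, and

$$\Phi(z_k)=w-d+\alpha(Hd+h),\qquad\|h\|\le\tfrac12M\|d\|^2.$$

It follows that

$$J_k(z_k^N-z^*)=J_kw-\Phi(z_k)=(I-\alpha H)(d-V_kw)-\alpha h.$$

Now use $\|d-V_kw\|\le D(z^*,e_k)$, the bound on $J_k^{-1}$, and Lemma 3.1(b). □

## 4. Basic complexity theory

The two inequalities of Lemma 3.2 have separate roles. The Cauchy point carries the error past each critical scale, and the Newton point carries it quickly from one scale to the next. From now on $0<\epsilon\le1/16$.

**Theorem 4.1.** *Assume that (1.2) holds and that $\Omega$ has type $(K,C,\gamma)$. There is an absolute constant $c$ such that every Newton method satisfies $e_k\le\epsilon e_0$ whenever*

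$$k\ge2\kappa\log_+(Me_0/L)+\frac{cK}\gamma\bigl(\kappa\log(C\kappa)+\log\log(1/\epsilon)\bigr).$$

**Proof.** Let $k_0=\lceil2\kappa\log_+(Me_0/L)\rceil$. By (3.3), $Me_k\le L$ for $k\ge k_0$. Let $S$ consist of the critical scales at $z^*$, together with $L/M$ if $M>0$. Then (2.2) and (3.4) give

$$e_{k+1}\le2C\kappa^{3/2}e_k\max_{s\in S}\min\{e_k/s,\,s/e_k\}^\gamma\tag{4.1}$$

for all $k\ge k_0$ with $e_k>0$. We may assume that $S$ is nonempty, since otherwise $e_{k_0+1}=0$.

It is enough to bound the size of

$$\mathcal K=\{k\ge k_0:e_{k+1}>\epsilon e_0\}.$$

Put $t_k=-\log e_k$, $\ell=\log(1/\epsilon)$ and $B=\log(2C\kappa^{3/2})\ge1$. Let $d_k$ be the distance from $t_k$ to the set $T=\{-\log s:s\in S\}$. For $k\in\mathcal K$, inequalities (3.3) and (4.1) yield

$$\max\{1/(2\kappa),\ \gamma d_k-B\}\le t_{k+1}-t_k<\ell.\tag{4.2}$$

Fix $\tau\in T$, and consider the indices $k\in\mathcal K$ with $d_k=|t_k-\tau|$. If $d_k\le2B/\gamma$, then $t_k$ lies in an interval of length $4B/\gamma$. By (4.2) there are at most $1+8\kappa B/\gamma$ such indices.

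For each of the remaining indices, (4.2) gives $t_{k+1}-t_k\ge\gamma d_k/2$, and thus

$$2B/\gamma<d_k<2\ell/\gamma.$$

Suppose that $k<k'$ are two of these indices, and that $t_k$ and $t_{k'}$ lie on the same side of $\tau$. Then

$$|d_{k'}-d_k|=t_{k'}-t_k\ge\gamma d_k/2,$$

so the larger of $d_k$ and $d_{k'}$ is at least $1+\gamma/2$ times the smaller. Since $\log(1+\gamma/2)\ge\gamma/3$, each side of $\tau$ accounts for at most $1+3\gamma^{-1}\log\ell$ indices.

Summing over the at most $K+1$ elements of $T$ completes the proof. □

Theorem 4.1 does not claim that the iteration becomes fast and then stays fast. A small critical scale may slow it down at any time, but the total cost of these delays is bounded.

## 5. Semialgebraic constraints

A set is *semialgebraic* if it is defined by a finite Boolean combination of polynomial inequalities, and a mapping is semialgebraic if its graph is. A *semialgebraic family* consists of the sections $\Omega_p=\{x:(p,x)\in\mathcal O\}$ of one semialgebraic set $\mathcal O$.

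We use the following standard facts; see van den Dries and Miller (1996).

1. A set defined from semialgebraic sets by a first order formula is semialgebraic.
2. A semialgebraic set-valued mapping with nonempty values has a semialgebraic selection.
3. Outside a finite set, a semialgebraic function on $(0,\infty)$ is continuously differentiable and the sign of its derivative is locally constant.
4. The finite sets in a semialgebraic family have bounded cardinality.
5. A semialgebraic function that tends to zero as $t\to\infty$ is $O(t^{-\gamma})$ for some $\gamma>0$.

We also need the chain rule of Davis, Drusvyatskiy, Kakade and Lee (2020, Theorem 5.8). If $g$ is a locally Lipschitz semialgebraic function and $y(\cdot)$ is an absolutely continuous curve, then for almost all $r$ we have $(g\circ y)'(r)=\langle v,y'(r)\rangle$ for every Clarke subgradient $v$ of $g$ at $y(r)$. The rows of a matrix in $\partial P$ are Clarke subgradients of the components of $P$. Thus, if $\Omega$ is semialgebraic, then for almost all $r$,

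$$(P\circ y)'(r)=Vy'(r)\quad\text{for all }V\in\partial P(y(r)).\tag{5.1}$$

**Theorem 5.1.** *For every semialgebraic family there are constants $K$, $C$ and $\gamma$ such that each nonempty closed convex member of the family has type $(K,C,\gamma)$.*

**Proof.** The proof has three parts. We define the critical scales, bound an integral of the defect between consecutive scales, and convert this bound into power decay.

Let $\theta=(p,z)$, where $z\in\mathbb R^n$ and $\Omega_p$ is nonempty, closed and convex. Write $P$ for the projection into $\Omega_p$, and for $r>0$ define

$$\omega_\theta(r)=r^{-1}\max\{\|P(z+w)-P(z)-Vw\|:\ \|w\|=r,\ V\in\partial P(z+w)\}.$$

By the first fact, the set of admissible $\theta$ is semialgebraic, and so are $P$, $\partial P$ and $\omega$, jointly with their parameters. For $\partial P$ we use Carathéodory's theorem to express the convex hull by a first order formula.

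Choose a maximizing vector $w_\theta(r)$ that is semialgebraic in $(\theta,r)$, and put

$$u(r)=\frac{w_\theta(r)}r,\qquad q(r)=\frac{P(z+w_\theta(r))-P(z)}r.$$

Both vectors have norm at most one.

Call $r$ *regular* if $\omega_\theta$ and all components of $u$ and $q$ are continuously differentiable near $r$, each with a derivative of constant sign (possibly zero). Let $S_\theta$ be the set of positive $r$ that are not regular. These sets are finite and form a semialgebraic family. Hence they have at most $K$ elements, with $K$ independent of $\theta$.

Let $(a,b)$ be an interval that does not meet $S_\theta$. Apply (5.1) to the curve $y(r)=z+ru(r)$. Since $P(y(r))=P(z)+rq(r)$, for almost all $r\in(a,b)$ we obtain

$$q+rq'=V(u+ru'),\qquad V\in\partial P(y(r)).$$

For the maximizing $V$ this gives

$$\omega_\theta(r)=\|q-Vu\|\le r\bigl(\|u'\|+\|q'\|\bigr).$$

The $2n$ components of $u$ and $q$ are monotone on $(a,b)$ with values in $[-1,1]$. Therefore

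$$\int_a^b\omega_\theta(r)\,\frac{dr}r\le4n.\tag{5.2}$$

For $t\ge1$ define

$$\eta(t)=\sup\{\omega_\theta(r):(r/t,\,rt)\cap S_\theta=\emptyset\},$$

where the supremum is over both $\theta$ and $r$. This function is semialgebraic and bounded by $2$. If $(r/t,rt)$ does not meet $S_\theta$, then $\omega_\theta$ is monotone on this interval, so it is at least $\omega_\theta(r)$ on either $(r/t,r)$ or $(r,rt)$. By (5.2), $\omega_\theta(r)\log t\le4n$.

Thus $\eta(t)\to0$ as $t\to\infty$. The fifth fact provides $C\ge2$ and $\gamma\in(0,1]$ such that $\eta(t)\le Ct^{-\gamma}$ for all $t\ge1$. Taking $t$ as large as possible, we find that

$$r\omega_\theta(r)\le Cr\max_{s\in S_\theta}\min\{r/s,\,s/r\}^\gamma.$$

The right side is nondecreasing in $r$ because $\gamma\le1$, and so it also bounds $D(z,r)$. □

Differentiation along a selected curve is a standard device; it is used by Kurdyka (1998) and by Bolte, Daniilidis and Lewis (2009). The latter authors obtain $D(z,r)=O(r^{1+\gamma})$ for a fixed $z$ as $r\to0$. That estimate is the part of (2.2) below the smallest critical scale, and its constant depends on that scale.

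**Corollary 5.2.** *For all $n$, $m$ and $d$ there is a constant $c(n,m,d)$ with the following property. If the nonempty closed convex set $\Omega\subset\mathbb R^n$ is defined by a Boolean combination of $m$ polynomial inequalities of degree at most $d$, and if (1.2) holds, then every Newton method satisfies $e_k\le\epsilon e_0$ once $k$ is at least the number in (1.3).*

**Proof.** There are finitely many Boolean combinations. Each gives a semialgebraic family with the coefficients of the polynomials as parameters. Apply Theorems 5.1 and 4.1. □

The polynomials need not be convex, and no constraint qualification is involved.

## 6. Semidefinite and second order cones

Let $\Omega$ be a product of cones of positive semidefinite matrices, with the Frobenius norm, and of second order cones $\{(t,u):\|u\|\le t\}$ of dimension at least three. Matrices of order one give nonnegativity constraints.

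The *eigenvalues* of $z$ are the eigenvalues of its matrix blocks, together with the numbers $(t\pm\|u\|)/\sqrt2$ for each second order block. Their number $q$ is the *rank* of $\Omega$. We show that their nonzero absolute values are critical scales.

**Theorem 6.1.** *Let $\Omega$ be such a product, and let $y_1,\dots,y_q$ be the eigenvalues of $z$. For all $b>0$ and $r>0$,*

$$D(z,r)\le\frac{3r^2}b+\sum_{|y_j|<b}|y_j|.\tag{6.1}$$

**Proof.** By continuity and convexity, it suffices to bound $\|P(z+w)-P(z)-Vw\|$ by the right side of (6.1), with $r=\|w\|$, when $V=P'(z+w)$ exists. In that case all eigenvalues of $z+w$ are nonzero, because moving a zero eigenvalue through zero produces a kink in $P$. The bound is additive over blocks, so we consider a single block.

Assume first that it is a matrix block. Let $v_j$ be orthonormal eigenvectors of $z$ for the eigenvalues $y_j$. Let $u_i$ be orthonormal eigenvectors of $z+w$, with eigenvalues $\lambda_i$, and put $\xi_{ij}=\langle u_i,v_j\rangle$.

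The projection applies $g(t)=\max\{t,0\}$ to the eigenvalues. By the Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3), $V$ multiplies the $(i,k)$ entry in the basis $\{u_i\}$ by the divided difference $g[\lambda_i,\lambda_k]$. Since $\sum_j\xi_{ij}\xi_{kj}=\delta_{ik}$, the entries of $E=P(z)-P(z+w)+Vw$ in this basis are

$$E_{ik}=\sum_j\rho_{ik}(y_j)\xi_{ij}\xi_{kj},\qquad\rho_{ik}(y)=g(y)-g(\lambda_i)-g[\lambda_i,\lambda_k](y-\lambda_i).\tag{6.2}$$

The function $\rho_{ik}$ has Lipschitz constant at most one and vanishes at $\lambda_i$, and $\rho_{ii}(0)=0$. Moreover,

$$|\rho_{ik}(y)|\le\frac{|y-\lambda_i|\,|y-\lambda_k|}{\max\{|y|,|\lambda_i|,|\lambda_k|\}}.\tag{6.3}$$

Indeed, $\rho_{ik}(y)=g[\lambda_i,\lambda_k,y](y-\lambda_i)(y-\lambda_k)$. The second divided difference vanishes unless its nodes include both signs. In that case it is a difference of two slopes in $[0,1]$, divided by the distance between the extreme nodes, and this distance is at least the denominator in (6.3).

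Put $\sigma_{ik}=\rho_{ik}(0)$ if $|\lambda_i|$ and $|\lambda_k|$ are both less than $b/2$, and $\sigma_{ik}=0$ otherwise. Since $\sigma_{ii}=0$, orthogonality allows us to replace $\rho_{ik}(y_j)$ by $\rho_{ik}(y_j)-\sigma_{ik}$ in (6.2). We claim that

$$|\rho_{ik}(y)-\sigma_{ik}|\le\frac3b|y-\lambda_i|\,|y-\lambda_k|+|y|\,\mathbf 1_{\{|y|<b\}}.\tag{6.4}$$

If $|\lambda_i|\ge b/2$ or $|\lambda_k|\ge b/2$, this follows from (6.3). If both are less than $b/2$ and $|y|<b$, it follows from the Lipschitz bound. If both are less than $b/2$ and $|y|\ge b$, it follows from (6.3) and

$$|\sigma_{ik}|\le\frac b2\le\frac2b|y-\lambda_i|\,|y-\lambda_k|.$$

Let $p_{ij}=|y_j-\lambda_i|\,|\xi_{ij}|=|\langle u_i,wv_j\rangle|$. By (6.4),

$$|E_{ik}|\le\frac3b\sum_jp_{ij}p_{kj}+\sum_{|y_j|<b}|y_j|\,|\xi_{ij}|\,|\xi_{kj}|.$$

The right side is a sum of matrices of rank one. Since $\sum_{i,j}p_{ij}^2=\|w\|^2$ and $\sum_i\xi_{ij}^2=1$, the triangle inequality gives the required bound.

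For a second order block, choose a subspace of dimension three that contains $z$, $w$ and the axis of the cone. On this subspace $P$ is the projection into a second order cone of dimension three, and $Vw$ is a directional derivative within the subspace. The isometry

$$(t,u_1,u_2)\mapsto\frac1{\sqrt2}\begin{pmatrix}t+u_1&u_2\\u_2&t-u_1\end{pmatrix}$$

reduces the estimate to the case of matrices of order two. □

If $b$ is the least nonzero $|y_j|$, then (6.1) is the strong semismoothness estimate of Sun and Sun (2002), with an explicit constant. The freedom to choose a larger $b$ removes the dependence on this eigenvalue.

**Corollary 6.2.** *If (1.2) holds and $\Omega$ is a product of semidefinite and second order cones of rank $q$, then every Newton method satisfies $e_k\le\epsilon e_0$ after*

$$2\kappa\log_+(Me_0/L)+O\bigl(q\kappa\log(2q\kappa)+q\log\log(1/\epsilon)\bigr)$$

*iterations, where the implied constant is absolute.*

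**Proof.** Let $S$ be the set of nonzero $|y_j|$. In (6.1) take $b$ to be the least element of $S$ that exceeds $r$, or let $b\to\infty$ if there is none. This shows that $\Omega$ has type $(q,q+3,1)$, and Theorem 4.1 applies. □

## 7. Identification of constraints

In this section $\Omega$ is polyhedral. Besides Newton methods we consider *face methods*. These are sequences in $\Omega$ such that, for each $k$,

$$f(x_{k+1})\le f(x_k^C),\qquad V_F\nabla f(x_{k+1})=0\quad\text{for some face }F\ni x_{k+1}.$$

For a quadratic $f$, such a point is found from $x_k^C$ with at most $n+1$ linear systems: move toward the minimizer on the affine hull of the current face, and pass to a smaller face whenever a constraint is met. Methods of this kind were studied by Calamai and Moré (1987) and Moré and Toraldo (1989). They satisfy (3.3).

Write $R_F=R_F(z^*)$. We call iteration $k$ *exceptional* if there is a face $F$ with

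$$0<R_F\le2e_k,\qquad e_{k+1}\le2\kappa^{3/2}R_F.\tag{7.1}$$

**Lemma 7.1.** *Assume that (1.2) holds and that $\Omega$ is polyhedral.*

(a) *In a Newton method, each iteration that is not exceptional satisfies*

$$e_{k+1}\le\kappa^{3/2}(M/L)\,e_k^2.\tag{7.2}$$

(b) *In a face method, each iteration $k\ge1$ with $x_k\ne x^*$ is exceptional.*

(c) *If the nonzero numbers $R_F$ are covered by $K$ intervals of the form $[s/\Lambda,\Lambda s]$, then either method has at most $K(2+2\kappa\log(4\Lambda^2\kappa^{3/2}))$ exceptional iterations.*

**Proof.** For (a), let $F$ be the face given by Lemma 2.1 with $z=z^*$ and $r=e_k$. If $R_F\le Me_k^2/(2L)$, then (3.4) gives (7.2). Otherwise (3.4) gives (7.1).

For (b), let $F\ni x_k$ satisfy $V_F\nabla f(x_k)=0$. Put

$$d=x_k-x^*,\qquad h=\alpha\bigl(\nabla f(x_k)-\nabla f(x^*)\bigr).$$

Then $\|h\|\le\|d\|$, and (2.4) becomes

$$R_F^2=\|(I-V_F)d\|^2+\|V_Fh\|^2.$$

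Hence $R_F\le2\|d\|\le2e_k$. On the other hand,

$$\kappa^{-1}\|d\|^2\le\langle h,d\rangle=\langle V_Fh,d\rangle+\langle h,(I-V_F)d\rangle\le2R_F\|d\|.$$

Thus $0<\|d\|\le2\kappa R_F$. Parts (a) and (b) of Lemma 3.1 give $e_{k+1}\le e(x_k^C)\le\kappa^{1/2}\|d\|$, and (7.1) follows.

For (c), consider the exceptional iterations whose $R_F$ lies in one interval $[s/\Lambda,\Lambda s]$. If $k_1$ is the first of them and $k$ is a later one, then (7.1) and (3.3) give

$$\frac s{2\Lambda}\le e_k\le\exp\Bigl(-\frac{k-k_1-1}{2\kappa}\Bigr)\,2\kappa^{3/2}\Lambda s.$$

Hence $k-k_1-1\le2\kappa\log(4\Lambda^2\kappa^{3/2})$. □

A polyhedron with $m$ inequalities has at most $2^m$ nonempty faces, so there are always $O(2^m\kappa\log(2\kappa))$ exceptional iterations. For integer data the numbers $R_F$ fall into far fewer clusters. The proof uses a variant of a lemma of Goemans, which Radzik (1992) applied to Newton's method for fractional combinatorial problems.

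**Lemma 7.2.** *Let $v\in\mathbb R^p$, let $\Gamma$ be a positive integer, and put $\Lambda=4p\Gamma$. The nonzero numbers $|\langle g,v\rangle|$, with $g\in\mathbb Z^p$ and $\|g\|_\infty\le\Gamma$, are covered by fewer than $2p$ intervals of the form $(s/\Lambda,s]$.*

**Proof.** Let $s_1$ be the largest of these numbers, and let $s_{i+1}$ be the largest that does not exceed $s_i/\Lambda$. We must show that this sequence has fewer than $2p$ terms.

Otherwise consider the $\Lambda^{2p}$ sums $\sum_{i\le2p}d_is_i$ with $d_i\in\{0,\dots,\Lambda-1\}$. They are distinct because $(\Lambda-1)\sum_{i>l}s_i<s_l$ for each $l$. Each has the form $\langle g,v\rangle$ with $g$ integer and

$$\|g\|_\infty\le2p(\Lambda-1)\Gamma=\Lambda(\Lambda-1)/2.$$

There are only $(\Lambda^2-\Lambda+1)^p<\Lambda^{2p}$ such vectors, a contradiction. □

We now assume that

$$\Omega=\{x:AWx\ge G\beta\}.\tag{7.3}$$

Here $A$ is an integer matrix whose square subdeterminants are at most the integer $\Theta\ge1$ in absolute value. The matrix $W$ is positive and diagonal, with $n_W$ distinct diagonal entries. The matrix $G$ is integer with entries at most $\Theta$ in absolute value, and $\beta\in\mathbb R^\nu$ with $\nu\ge1$.

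An arbitrary real right-hand side is obtained with $G=I$ and $\nu=m$. If the right-hand side is integer and bounded by $\Theta$, we may take $\nu=1$, however many constraints there are.

**Theorem 7.3.** *Assume that (1.2) holds and that $\Omega$ has the form (7.3), and put $p=n+\nu$. There is an integer*

$$k^*=O\bigl(n_W\,p\,\kappa\log(p\,\Theta\,\kappa)\bigr),$$

*with an absolute implied constant, for which the following statements hold.*

(a) *In a Newton method, all but $k^*$ iterations satisfy (7.2). If $f$ is quadratic, then $x_k=x^*$ for $k>k^*$.*

(b) *In a face method, $x_k=x^*$ for $k>k^*$.*

**Proof.** By Lemma 7.1, it suffices to cover the nonzero $R_F$ by $4pn_W$ intervals $[s/\Lambda,\Lambda s]$ with $\Lambda=4pn^2\Theta^3$.

The affine hull of a face $F$ is $\{y:A_{\mathcal I}Wy=G_{\mathcal I}\beta\}$ for some set $\mathcal I$ of linearly independent rows of $A$. Permute the coordinates so that $A_{\mathcal I}W=[B\ \ E]$, where the square submatrix $B$ has the largest determinant in absolute value. An empty determinant is one.

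By Cramer's rule, the entries of $T=B^{-1}E$ are at most one in absolute value. The singular values of $[I\ \ T]$ and $[-T^{\mathsf T}\ \ I]$ therefore lie in $[1,n]$. The rows of the first matrix span the orthogonal complement of the range of $V_F$, and the rows of the second span that range.

Put $v=z^*-x^*$, and define

$$a=B^{-1}(A_{\mathcal I}Wx^*-G_{\mathcal I}\beta),\qquad a'=[-T^{\mathsf T}\ \ I]\,v.$$

The distance from $x^*$ to the affine hull of $F$ lies between $\|a\|/n$ and $\|a\|$. Similarly, $\|V_Fv\|$ lies between $\|a'\|/n$ and $\|a'\|$. If $\hat a$ is the largest absolute value of a component of $a$ or $a'$, then (2.4) gives

$$\hat a/n\le R_F\le n\hat a.\tag{7.4}$$

Write $A_{\mathcal I}=[B_0\ \ E_0]$, so that $B=B_0W_B$ and $T=W_B^{-1}B_0^{-1}E_0W_E$, where $W_B$ and $W_E$ are the corresponding blocks of $W$. Express $B_0^{-1}$ through its adjugate. The components of $a$ and $a'$ then have the respective forms

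$$\frac{\langle g,(Wx^*,\beta)\rangle}{W_{ii}\det B_0},\qquad\frac{W_{ii}\langle g,W^{-1}v\rangle}{\det B_0},$$

where $g$ is an integer vector with $\|g\|_\infty\le n\Theta^2$, and $1\le|\det B_0|\le\Theta$.

The vectors $(Wx^*,\beta)$ and $W^{-1}v$ do not depend on $F$, apart from the order of their components. Apply Lemma 7.2 to each with $\Gamma=n\Theta^2$. Divide the numbers $s$ obtained for the first vector by each diagonal entry of $W$, and multiply those obtained for the second by each diagonal entry.

This gives at most $4pn_W$ numbers $s$, and every nonzero $\hat a$ lies in one of the intervals $(s/(4pn\Theta^3),s]$. The required covering now follows from (7.4). □

For bound constraints the theorem gives $k^*=O(n\kappa\log(2n\kappa))$.

It also applies to every polytope with vertices in $\{0,1\}^n$. By Cramer's rule such a polytope has a description with integer coefficients at most $(n+1)!$, so we may take $\nu=1$ and $\log\Theta=O(n^2\log(2n))$. The bound is then polynomial in $n$ and $\kappa$, although the number of facets may be exponential.

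The scaling matrix $W$ is useful when the Hessian is badly conditioned only because of the units of the variables.

**Corollary 7.4.** *Consider a feasible minimum cost flow problem on a network with $n$ arcs, with a quadratic cost whose Hessian is $H$. Suppose that a positive diagonal matrix $W$ and a number $\kappa$ with $I\preceq WHW\preceq\kappa I$ are given. Then the exact solution can be computed with a number of arithmetic operations and comparisons that is polynomial in $n$ and $\kappa$.*

**Proof.** Discard isolated nodes and substitute $Wx$ for the flow. The constraints take the form (7.3) with $\Theta=1$ and $\nu=O(n)$. By Theorem 7.3, the Newton method with the standard choice of $V_k$ terminates in $O(n^2\kappa\log(2n\kappa))$ iterations.

In the original variables each projection is a flow problem with a separable convex quadratic cost. Végh (2016) solves such problems in strongly polynomial time. One projection supplies $x_0$, and the remaining work is linear algebra. □

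For example, suppose that $H_{ii}>0$ and $\sum_{j\ne i}|H_{ij}|\le H_{ii}/2$ for all $i$. Then $W_{ii}^2=2/H_{ii}$ gives $\kappa=3$, so the operation count depends on $n$ alone. Only $W^2$ is needed when the computation is done in the original variables.

## 8. Lower bounds

In this section $V_k$ is the standard choice. A simple example shows that the linear dependence on the dimension cannot be removed.

**Example.** Let $\Omega$ be the nonnegative orthant. Let $f(x)$ be $\frac12\langle x,Hx\rangle$ minus the first component of $x$, where $H$ is tridiagonal with diagonal entries $4$ and off-diagonal entries $-1$. We may take $\kappa=3$, and all components of $x^*$ are positive. Start at the origin and choose the better of $x_k^C$ and $x_k^N$. By (3.2), $x_k$ is supported on its first $2k$ components, so at least $n/2$ iterations are needed.

Without a restriction on the constraint matrix, the dependence is exponential.

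**Theorem 8.1.** *For all integers $n\ge3$ and $\kappa\ge2$ there are a polytope $\Omega\subset\mathbb R^n$ defined by $2n$ inequalities, a quadratic $f$ with $\mu=1/\kappa$ and $L=1$, and a point $x_0\in\Omega$ with the following properties. Let $F^*$ be the smallest face that contains $x^*$.*

(a) *If $x_{k+1}\in\{x_k^C,x_k^N\}$ for all $k$, then $x_k\notin F^*$ for $k\le\kappa2^{n-3}/18$.*

(b) *If $x_{k+1}$ lies in the smallest face containing $x_k^C$ for all $k$, then $x_k\notin F^*$ for $k\le2^{n-5}$.*

**Proof.** We construct a polygon with exponentially many scales, represent it as the image of a polytope with $2n$ inequalities, and flatten this polytope until the iteration behaves as it does on the polygon.

Put $a=1/\kappa$, $l=n-3$ and $J=2^l$, and let $t_j=a2^{-j-2}$ for $0\le j\le J$. Let $\Pi$ be the convex hull of the points $(\pm t_j,t_j^2)$. Its lower boundary is the graph of a convex piecewise linear function $\phi$, whose slope on $[t_{j+1},t_j]$ is $3t_{j+1}$.

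The representation uses reflections, as in Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011). Let $p_j=(1,t_j,t_j^2)$, and let $\mathcal C_i$ be the cone generated by $p_0,\dots,p_{2^i}$. For $1\le i\le l$ put

$$c_i=t_0t_{2^i},\qquad d_i=(1/c_i,0,-1),\qquad\lambda_i(w,u,y)=y-c_iw.$$

The linear involution $T_ip=p+\lambda_i(p)d_i$ reverses the sign of $\lambda_i$ and maps $p_j$ to a positive multiple of $p_{2^i-j}$. Also, $\lambda_i(p_j)$ has the sign of $2^{i-1}-j$. It follows that

$$\mathcal C_i=\{p+sd_i:\ p\in\mathcal C_{i-1},\ 0\le s\le\lambda_i(p)\}.\tag{8.1}$$

Indeed, the right side is a convex cone, and it is the union of the segments from $p$ to $T_ip$ with $p\in\mathcal C_{i-1}$.

For a point $(u,y,\bar u,s_1,\dots,s_l)\in\mathbb R^n$, define $q_l=(1,\bar u,y)$ and $q_{i-1}=q_i-s_id_i$. Let $Q$ be the set of points with

$$|u|\le\bar u,\qquad0\le s_i\le\lambda_i(q_{i-1})\quad(1\le i\le l),\qquad q_0\in\mathcal C_0.$$

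The last condition requires four inequalities, so there are $2n$ in all. By (8.1), $q_i\in\mathcal C_i$ for each $i$, and the image of $Q$ in the $(u,y)$ plane is $\Pi$. The first components of the $q_i$ lie in $[0,1]$, so $s_i\le c_i$ and $Q$ is bounded.

We claim that each point $(u,\phi(u))$ has only one preimage in $Q$. Since $\phi$ is strictly increasing on $[t_J,t_0]$, a preimage has $\bar u=\max\{|u|,t_J\}$. Thus $q_l$ lies in a cone generated by two consecutive vectors $p_j$.

Suppose that $q_i$ lies in such a cone. This cone is a face of $\mathcal C_i$ on which $\lambda_i$ does not change sign. Hence $q_i$ cannot lie strictly between $q_{i-1}$ and $T_iq_{i-1}$. It follows that $q_{i-1}=q_i$ if $\lambda_i(q_i)\ge0$, and $q_{i-1}=T_iq_i$ otherwise. In both cases $q_{i-1}$ lies in a cone generated by two consecutive generators of $\mathcal C_{i-1}$. The claim follows by induction.

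The preimage of each edge of the graph of $\phi$ is therefore an edge of $Q$. We call it a *lifted edge*.

Let $\Omega$ be obtained from $Q$ by multiplying the last $n-2$ coordinates by $\eta>0$. Write $x=(u,y,x')$, and define

$$f(x)=\tfrac12au^2+\tfrac12(y+a)^2+\tfrac12\|x'\|^2.$$

With the notation $z(\zeta)=(\zeta,-a,0)$, we have $x-\nabla f(x)=z((1-a)u)$. Let $\pi(\zeta)$ be the first component of $P(z(\zeta))$. This function is odd by symmetry, and nondecreasing because $P$ is monotone.

We show that the following statements hold for all sufficiently small $\eta$.

(i) If $|\zeta|\le t_0$, then $P(z(\zeta))$ lies on a lifted edge.

(ii) If $t_J\le\zeta\le t_0$, then $\pi(\zeta)\ge\zeta/(1+4a)$.

(iii) The minimizer of $f$ on the affine hull of the lifted edge over $\pm[t_{j+1},t_j]$ has first component at least $t_j$ in absolute value.

As $\eta\to0$, the projections into $\Omega$ converge to the projection into $\Pi\times\{0\}$, uniformly on bounded sets.

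Suppose that (i) fails along a sequence with $\eta\to0$ and $\zeta$ convergent. The point of $Q$ that corresponds to $P(z(\zeta))=(u,y,x')$ maximizes over $Q$ the linear function with coefficients $(\zeta-u,-a-y,-\eta x')$. These coefficients converge to a vector whose second component is negative and whose last $n-2$ components vanish. All maximizers of the limit function lie on a lifted edge. Since $Q$ is a polytope, the same is true for all nearby linear functions. This contradiction proves (i).

For (ii) and (iii) it suffices to prove strict inequalities for $\Pi$. Let $(u,\phi(u))$ be the projection of $(\zeta,-a)$, where $t_J\le\zeta\le t_0$. Then $u\ge0$, and if $u=t_0$ there is nothing to prove. Otherwise $\zeta-u\in(a+\phi(u))\partial\phi(u)$. The slopes of $\phi$ at $u$ are at most $3u$, and $\phi(u)\le t_0^2\le a/32$. Hence $\zeta<(1+4a)u$, which proves (ii).

The line through the edge over $[t_{j+1},t_j]$ is $y=\sigma u-t_j^2/2$, where $\sigma=3t_j/2$. The minimizer of $f$ on this line has first component

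$$-\sigma\,\frac{a-t_j^2/2}{a+\sigma^2}.$$

Its absolute value exceeds $t_j$ because $t_j^2\le a/32$. This proves (iii).

Fix $\eta$ so that (i)–(iii) hold. By symmetry the first component of $x^*$ is zero. Thus $x^*=P(z(0))$, and $F^*$ is the lifted edge over $[-t_J,t_J]$.

Let $u_k$ be the absolute value of the first component of $x_k$, and choose $x_0$ with $u_0=t_0$. Put

$$\theta=\frac{1-a}{1+4a}\ge\max\{\exp(-6a),\,1/6\}.$$

If $\theta u_k>t_J$, then (i) and (ii) show that $x_k^C$ lies on a lifted edge other than $F^*$, and that its first component is at least $\theta u_k$ in absolute value. The smallest face containing $x_k^C$ is this edge or one of its endpoints.

In case (b) it follows that $u_{k+1}\ge\theta u_k/2\ge u_k/12$. By induction, $u_k\ge12^{-k}t_0>t_J$ for $k\le J/4$.

In case (a), suppose that $\theta^2u_k>t_J$. The point $\hat x$ in (3.2) also has first component at least $\theta u_k$ in absolute value. This follows from (iii) for an edge, and $\hat x=x_k^C$ for a vertex. By (ii) and the monotonicity of $\pi$, the first component of $x_k^N$ is at least $\theta^2u_k$ in absolute value. Hence $u_{k+1}\ge\theta^2u_k$. Since $12/18<\log2$, induction gives

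$$u_k\ge\exp(-12k/\kappa)\,t_0>t_J,\qquad k\le\kappa J/18.\qquad\square$$

Theorem 8.1 shows that the constant in (1.3) must grow exponentially with the size of the description, even for $d=1$. As in the examples of Allamigeon, Benchimol, Gaubert and Joswig (2018) for interior point methods, the data have exponentially many digits.

The planar part of the proof gives two further conclusions. First, $\Pi$ has an integer description with $\nu=1$ and $\log\Theta=O(J+\log\kappa)$, and the Newton method that chooses the better of the two points takes more than $\kappa J/18$ iterations on it. Taking $J\ge\log\kappa$ shows that the product $\kappa\log\Theta$ in Theorem 7.3(a) has the correct order, already for $n=2$.

Second, let $J=\infty$ and take the closed convex hull. The same estimates give $\|x_k-x^*\|\ge\exp(-12k/\kappa)\,t_0$ for all $k$. On this compact convex set the method converges only linearly, so Corollary 5.2 does not extend to all convex sets.
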